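# On Space-Bounded Learning of VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns PAC learners that read their examples once and can store only a few of them. Two general methods have been available since the 1990s. Boosting uses a near-linear sample, but its storage grows like log(1/ε). Trial and error has storage independent of ε, but the size of a compression scheme appears in the exponent of its sample complexity.

We show that neither cost is necessary. For every α > 0, a class with a compression scheme of size k can be learned from poly(k/α)·(1/ε)^{1+α} examples while storing O(k²/α) of them. Moreover, every class of VC dimension d can be learned with the optimal sample complexity O((d + log(1/δ))/ε) while storing a number of examples that is polynomial in log log(1/ε). The second learner resembles the joint boosting protocol of Kane, Livni, Moran and Yehudayoff, with accuracy scales in place of communicating parties.

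## 1 Introduction

A PAC learner needs about d/ε examples to learn a class of VC dimension d to error ε. How many of them must it remember? This question goes back to Haussler [Hau88] and Floyd [Flo89]. Following Floyd, we charge one unit of space per stored example, so the question makes sense over infinite domains. A learner is *space-bounded* if its space does not depend on ε.

Floyd gave space-bounded learners for special classes. Ameur, Fischer, Höffgen and Meyer auf der Heide [AFHM96] showed that bounded sample compression suffices: one guesses a compression set, tests it, and repeats. As they point out, the compression size then enters the exponent of the sample size. Boosting by filtering [Sch90, Fre95] needs far fewer examples, but it is not space-bounded. This leaves the following problem.

> Does every VC class have a space-bounded learner whose sample complexity is a fixed polynomial in 1/ε, with degree independent of the class? How close to optimal can it be?

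The answer is positive, and the degree can be any number above 1. In the table, k is the compression size and the confidence is constant.

| Learner | Stored examples | Sample size |
|---|---|---|
| Trial and error [AFHM96] | O(k) | (1/ε)^{O(k)} |
| Boosting [Sch90, Fre95] | O_d(log(1/ε)) | Õ(d/ε) |
| **Theorem 1** | O(k²/α) | poly(k/α)·(1/ε)^{1+α} |
| **Theorem 2** | O_d(polylog(2/α)) | O(d·(1/ε)^{1+α}) |
| **Corollary 2** | O_d(poly(log log(1/ε))) | O(d/ε) |

The learner of Theorem 2 resembles the two-party protocol of Kane, Livni, Moran and Yehudayoff [KLMY19]. There, each party runs its own booster and publishes a small net for its current distribution. One hypothesis consistent with both nets then serves both boosters, and the process continues until a super-majority is correct. That paper counts communication and does not consider memory. We run a hierarchy of boosters inside one learner, with one booster for each scale of accuracy.

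**Related work.** The tradeoff between r rounds of boosting and weak error ε^{1/r} appears in distributed learning in [BBFM12]. Theorem 1 combines it with the method of [AFHM96], using capped weights as in [DW00].

Theorem 2 uses the minimax and dual VC dimension argument of Moran and Yehudayoff [MY16]. Its doubly exponential scales resemble those in Clarkson's recursive algorithm for linear programming [Cla95]. Its last step borrows nested error sets from [Sim15, Han16] and the separate treatment of a disagreement region from [Sch90, HLZ24].

Small-space algorithms for low-dimensional linear programming [CC07] rely on geometric structure, which we do not assume.

## 2 Model and Main Results

### 2.1 Streaming Model

Let H ⊆ {±1}^X have VC dimension d ≥ 1. We take X countable only to avoid questions of measurability. The stream consists of independent examples z = (x, c(x)) from an unknown distribution D, where c ∈ H is unknown. The error of a classifier is the D-mass of the examples it misclassifies.

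A learner with *space s* and *sample complexity n* works as follows.

- **Memory:** It has s bits and s slots. A slot holds an example or the blank symbol ⊥.
- **Execution:** At time t it sees the t-th example. It updates its memory as a function of t, the memory, this example and fresh randomness. Only this example and previously stored ones may be placed in the slots.
- **Output:** After n steps it outputs a classifier determined by its memory.

Computation is unrestricted. Knowing t amounts to having one clock of log n bits, which carries no information about the data.

A *compression scheme of size k* [LW86] is a map ρ that assigns a classifier to every list of at most k examples together with a string σ ∈ {0,1}^k. Every finite realizable list S must have a sublist S′ of length at most k, and a string σ, such that ρ(S′, σ) is correct on S.

### 2.2 Main Results

**Space independent of the accuracy.** The first result removes the compression size from the exponent.

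**Theorem 1 (Space-bounded learning – upper bound).** *Suppose H has a compression scheme of size k ≥ 1. For all α, ε ∈ (0,1] there is a learner with space O(k²/α) and sample complexity O((k/α)^6·(1/ε)^{1+α}) whose error is at most ε with probability at least 2/3.*

The proof appears in Appendix B. Repetition and validation raise the confidence to 1−δ, at the price of a factor O(log(1/δ)) in the sample and a mistake counter of O(log log(1/δ)) bits.

Every VC class has a scheme of size 2^{O(d)} [MY16], and recently Cai et al. [CGJ+26] obtained size near-quadratic in d. Using only that k ≤ poly(d), we get the following.

**Corollary 1.** *For each fixed α > 0, every class of VC dimension d can be learned in space poly(d) from poly(d)·(1/ε)^{1+α} examples.*

No other statement in this paper depends on [CGJ+26].

**Optimal sample complexity.** To remove the factor (1/ε)^α in Theorem 1, one needs α ≈ 1/log(1/ε), which brings back the space of boosting. The next theorem improves the dependence on α exponentially.

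**Theorem 2 (Space–sample tradeoff).** *For all integers J ≥ 1 and all ε, δ ∈ (0,1/4], the class H has a learner with error at most ε with probability at least 1−δ, sample complexity*

$$O\big((d+\log(1/\delta))\cdot(1/\varepsilon)^{1+2^{-J}}\big),$$

*and space O_d(J^{O(1)} log(1/δ)). The constant in the sample complexity and the exponent of J are absolute.*

Taking J = ⌈log₂log₂(1/ε)⌉ gives:

**Corollary 2.** *Every VC class can be learned from O((d + log(1/δ))/ε) examples in space O_d((log log(1/ε))^{O(1)} log(1/δ)).*

This sample size is optimal even with unlimited memory [EHKV89].

**Proper learning.** The *coVC dimension* [KLMY19] is the least κ such that every non-realizable finite sample contains a non-realizable subsample of size at most κ. Call H *closed* if it is closed in the product topology.

**Theorem 3 (Proper case).** *Let H be closed, with coVC dimension at most κ. For every J ≥ 1 there is a learner with space O_{d,κ}(J^{O(1)}) and sample complexity O_{d,κ}((1/ε)^{1+2^{-J}}). It outputs a member of H, which has error at most ε with probability at least 2/3.*

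Theorems 2 and 3 are proved in Appendix C.

## 3 Proof Techniques Overview

### 3.1 Guessing at a Moderate Accuracy

A random list of k examples describes a classifier of error η with probability η^{O(k)}. Guessing is therefore expensive at η = ε, but cheap at η ≈ ε^{α/k}. A weak learner that is this accurate needs only O(k/α) rounds of boosting, and each round leaves k examples in memory.

### 3.2 A Hierarchy of Boosters

Theorem 1 wastes examples because every guess is tested against events of probability about ε. It would be better to settle frequent events with many cheap trials, and rare events with a few expensive ones.

We therefore stack boosters. Each one passes a short list of examples to the booster below it, and the bottom level returns a hypothesis consistent with all the lists. As in [KLMY19], any consistent hypothesis is acceptable, so no level needs to know the weights used by another.

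One level reduces the error by a factor R while calling the level below only about R^{1/4} times. Define the *overhead* of a level as its sample size times its error. A suitable R replaces the overhead by its square root, so log log(1/ε) levels make it constant.

An ordinary majority at each level would enlarge the hypothesis class. Instead, each level returns a random member of a committee in which a super-majority is correct. The losses in margin are chosen to be summable.

### 3.3 Removing the Constant

The remaining overhead depends only on d. We run the hierarchy several times at a coarser accuracy, arranging that the resulting classifiers rarely all err together. They disagree on a region of mass O_d(ε). The learner can afford to store its examples from this region and give them to an optimal PAC learner.

## 4 Discussion and Future Research

**Constant space at the optimal rate.** We obtain constant space with exponent 1+α, and the optimal rate with poly(log log(1/ε)) space. We do not know whether every VC class admits constant space and the optimal rate together.

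**Dependence on the dimension.** The space in Theorem 2 is doubly exponential in d. Can it be made polynomial, as in Corollary 1? Can the k² in Theorem 1 be reduced to k?

## References

- [AFHM96] F. Ameur, P. Fischer, K.-U. Höffgen, F. Meyer auf der Heide. Trial and error: a new approach to space-bounded learning. *Acta Informatica*, 1996.
- [Ass83] P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.
- [BBFM12] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- [CC07] T. Chan, E. Chen. Multi-pass geometric algorithms. *Discrete Comput. Geom.*, 2007.
- [CGJ+26] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
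- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- [DW00] C. Domingo, O. Watanabe. MadaBoost: a modification of AdaBoost. *COLT*, 2000.
- [EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inf. Comput.*, 1989.
- [Flo89] S. Floyd. Space-bounded learning and the Vapnik–Chervonenkis dimension. *COLT*, 1989.
- [Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 1995.
- [Han16] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- [Hau88] D. Haussler. Space efficient learning algorithms. Technical report, UC Santa Cruz, 1988.
- [HLZ24] S. Hanneke, K. G. Larsen, N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024.
- [KLMY19] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
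- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- [MY16] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 2016.
- [Sch90] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- [Sim15] H. Simon. An almost optimal PAC algorithm. *COLT*, 2015.
- [Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.

## A Technical Background

Blanks are ignored when a list is decoded, and no classifier errs on ⊥. Every procedure below reads a number of examples fixed in advance, which we call its *cost*. The clock therefore determines the position in every loop. Expectations without a subscript are over z ∼ D.

### A.1 Nets and Approximations

We use three known results, each for τ, δ ∈ (0,1/2].

**Fact 1 (Nets [BEHW89]).** Draw O((d log(1/τ) + log(1/δ))/τ) examples from a distribution labelled by c ∈ H. With probability at least 1−δ, every h ∈ H consistent with them has error at most τ.

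**Fact 2 (Dual approximations [Ass83, Tal94]).** Draw m = O((2^d + log(1/δ))/τ²) hypotheses independently from a distribution ν on H. With probability at least 1−δ, for all examples z simultaneously, the fraction that err on z is within τ of Pr_{h∼ν}[h errs on z].

This is uniform convergence for the dual class, whose VC dimension is below 2^{d+1}.

**Fact 3 (Optimal learner [Han16]).** There is a deterministic rule that, given n independent examples labelled by c ∈ H, has error O((d + log(1/δ))/n) with probability at least 1−δ.

### A.2 Probes and Trials

A *weight* is a function w from examples to [0,1] that is determined by the memory. For u ∈ (0,1], a *(w,u)-probe* reads ⌈1/u⌉ examples and marks each example z with probability w(z). It returns the first marked example, or ⊥ if there is none.

**Lemma 1 (Probes).** *If E[w] ≤ u, then the distribution Q of a (w,u)-probe satisfies E[w·1_B] ≤ 2u·Q(B) for every set B of examples.*

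*Proof.* With n = ⌈1/u⌉,

$$Q(B)=\mathbb E[w1_B]\sum_{i=0}^{n-1}(1-\mathbb E w)^i\ \ge\ \mathbb E[w1_B]\,\frac{1-(1-u)^n}{u}\ \ge\ \frac{\mathbb E[w1_B]}{2u}.\qquad∎$$

A *candidate* G is a stored object that determines a set B(G) of examples. Its *loss* under w is E[w·1_{B(G)}].

**Lemma 2 (Trial and error).** *Let ξ, p, δ ∈ (0,1). Suppose a generator of cost C returns a candidate of loss at most ξ/4 with probability at least p. Put*

$$N=\lceil 2/(\delta p)^2\rceil,\qquad v=\lceil (2/\xi)\ln(1/(\delta p))\rceil .$$

*Then a procedure of cost N(C+v) returns a candidate of loss at most ξ with probability at least 1−2δ. It holds one candidate at a time and uses O(1) extra bits.*

*Proof.* In each of N trials, generate a candidate and read v examples. Each example z objects with probability w(z)·1_{B(G)}(z). Keep the first candidate to which nothing objects, and idle afterwards. If there is none, keep the last candidate.

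Let y = e^{−ξv/2}, so that δp/2 ≤ y ≤ δp. A trial accepts with probability a ≥ p(1−ξ/4)^v ≥ py. It accepts a candidate of loss above ξ with probability at most y² ≤ δa. Hence the first accepted candidate has loss above ξ with probability at most δ. Finally, no trial accepts with probability (1−a)^N ≤ 1/(aN) ≤ δ. ∎

## B Space-Bounded Learning: Proofs

### B.1 Random Descriptions

A *description* is an input to the reconstruction map ρ. Let Q be a distribution over ⊥ and examples labelled by c. A *random description* consists of a uniform σ ∈ {0,1}^k and ℓ independent draws from Q, where ℓ is uniform in {0,…,k}.

**Lemma 3.** *Let η ∈ (0,1] and m ≥ k.*

*(i) Compressing m independent draws from Q gives a classifier of Q-error at most η, except with probability (2em/k)^k·e^{−η(m−k)}.*

*(ii) A random description has Q-error at most η with probability at least (η/20)^{2k}.*

*Proof.* Part (i) is the argument of [LW86]. There are at most (2em/k)^k choices of an index set and a string. Each choice gives a classifier that is independent of at least m−k of the draws. If its error exceeds η, it is correct on those draws with probability at most e^{−η(m−k)}.

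For (ii), take m = kb with b = ⌈16/η²⌉ ≤ 17/η². Then ln(2eb) ≤ 7/η and η(b−1) ≥ 15/η, so the failure probability in (i) is at most 1/2.

Let p_{ℓ,σ} be the probability that σ together with ℓ draws has error at most η, and let p be the average of these numbers. A union bound gives

$$\tfrac12\le\sum_{\ell,\sigma}\binom m\ell p_{\ell,\sigma}\le (eb)^k(k+1)2^k\,p .$$

Hence p ≥ (8eb)^{−k} ≥ (η/20)^{2k}. ∎

### B.2 Proof of Theorem 1

Let T be an integer and let λ ≥ 2 satisfy

$$(\lambda/2)^{T/2}\ge 4T/\varepsilon.\tag{1}$$

Put u = ε/T and ξ = u/(4λ). The learner finds classifiers h₁,…,h_T, stores their descriptions, and outputs their majority vote. The weights are w₀ = u/4 and

$$w_t(z)=\min\Big\{1,\ \tfrac u4+\beta_t(z)\,w_{t-1}(z)\Big\},\qquad \beta_t(z)=\begin{cases}\lambda&h_t\text{ errs on }z,\\ 1/2&\text{otherwise.}\end{cases}$$

They are determined by the stored descriptions. Round t *succeeds* if E[w_{t−1}·1[h_t errs]] ≤ ξ.

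**Correctness.** As long as the rounds succeed, induction gives E[w_t] ≤ u/4 + u/2 + λξ = u. So if all rounds succeed, the examples whose weight ever equals 1 have mass at most Tu = ε.

Suppose some other example z were misclassified in at least T/2 rounds. Then w_T(z) ≥ (u/4)(λ/2)^{T/2} ≥ 1 by (1), a contradiction. Hence the majority vote has error at most ε.

It remains to implement the rounds. Let Q be the distribution of a (w_{t−1},u)-probe. By Lemma 1, Q-error at most 1/(32λ) implies loss at most ξ/4. There are two cases.

**Small ε: 1280^{6k} ≤ ε^{−α/2}.** Take T = ⌈24k/α⌉ and λ = 2(4T/ε)^{2/T}, so that (1) holds. Apply Lemma 2 with δ = 1/(6T), generating random descriptions from probes. By Lemma 3(ii) we may take p = (640λ)^{−2k}. All rounds then succeed with probability at least 2/3.

Since λ ≤ p^{−1/2}, one trial costs k⌈1/u⌉ + v = O(T/(pu)). There are O(T²/p²) trials in each round, so the total cost is O(T⁵p^{−3}/ε). Moreover,

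$$p^{-3}=1280^{6k}(4T/\varepsilon)^{12k/T}\le\varepsilon^{-\alpha/2}(4T/\varepsilon)^{\alpha/2}.$$

The cost is therefore O(T⁶ε^{−1−α}), and the space is O(Tk).

**Large ε: 1280^{6k} > ε^{−α/2}.** Now log(1/ε) = O(k/α), so (1) holds with λ = 4 and some T = Θ(k/α). In each round, store m = O(k + log T) probes and compress them. By Lemma 3(i), the round fails with probability at most 1/(3T). The cost is Tm⌈T/ε⌉ = O(T³/ε), and the space is O(Tk). ∎

## C The Space–Sample Tradeoff: Proofs

### C.1 Samplers

Fix a rule ERM that maps every realizable list to a consistent member of H, and write ∘ for concatenation.

A *sampler* is given a list F labelled by c. The caller holds F, so it is not charged to the sampler's space. The sampler reads from the stream and returns a list F′ of fixed length. Its *hypothesis* is ERM(F∘F′).

Let p_F(z) be the probability, over the stream and the sampler's coins, that this hypothesis errs on z. For θ ≥ 0, we call it a **(θ,μ)-sampler** if for all c, D and F,

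$$\mathbb E\,(p_F(z)-\theta)_+\le\mu .$$

The *trivial sampler* returns the empty list at cost 0. It is a (0,μ)-sampler for every μ ≥ 1.

**Lemma 4 (Refinement).** *Let 1/τ ≥ 2 be an integer, let 0 < μ′ ≤ min{μ,1}, and put R = μ/μ′. Suppose there is a (θ,μ)-sampler with cost C, output length L and space s. Then there is a (θ+4τ, μ′)-sampler with output length at most L+P, space at most s+P(L+1), and cost at most*

$$e^{P}R^{1/4}\,(C+1/\mu').$$

*Here P = (2^d/τ)^{O(1)} depends only on d and τ.*

### C.2 Proof of the Refinement Lemma

**Parameters.** By Fact 1, choose ℓ = O(d log(1/τ)/τ) so that, under any distribution, the largest error of a hypothesis consistent with ℓ draws has expectation at most τ/4. By Fact 2, choose m = O(2^d/τ²) for accuracy τ and confidence 1/2. Set

$$K=\ell m,\qquad r=16K+1,\qquad T=r/\tau,$$

$$\lambda=(8TR/\tau)^{1/(16K)},\qquad \xi=\frac{\mu'}{T\lambda},\qquad \eta=\frac{\tau}{32T\lambda}.$$

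A *committee* G consists of m lists, where a list F′ represents ERM(F∘F′). Let B(G) be the set of examples on which more than a (θ+2τ)-fraction of its members err.

Given committees G₁,…,G_t, let M_t(z) be the number of i ≤ t with z ∈ B(G_i). Define

$$w_t=\min\{1,\lambda^{M_t-r}\},\qquad w_t^+=w_t\cdot 1[M_t\ge1].$$

> **The refined sampler**
>
> **Input:** a list F.
>
> 1. For t = 1,…,T, find and store a committee G_t by Lemma 2. Use the weight w_{t−1}, the loss bound ξ, p = η^K/2 and δ = τ/(2T). The generator repeats the following for i = 1,…,m:
>    - Form a list A_i from ℓ independent (w⁺_{t−1}, μ′)-probes.
>    - Run the given sampler on F∘A_i, obtaining F′_i.
>    - Add A_i∘F′_i to the committee.
> 2. Return a uniformly random one of the Tm stored lists.

Round t *succeeds* if E[w_{t−1}·1_{B(G_t)}] ≤ ξ. Pointwise,

$$w_t^+\le w_{t-1}^++\lambda\, w_{t-1}1_{B(G_t)} .$$

So after t successful rounds,

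$$\mathbb E[w_t^+]\le t\lambda\xi\le\mu'.\tag{2}$$

Fix a round all of whose predecessors succeeded, and let Q be its probe distribution. We must show that the generator meets the assumption of Lemma 2.

Let 𝒫 be the convex set of distributions Π on lists of length ℓ that satisfy Π ≤ η^{−ℓ}Q^ℓ pointwise. For Π ∈ 𝒫, put p_Π(z) = E_{A∼Π} p_{F∘A}(z).

**Claim 1.** *Some Π ∈ 𝒫 satisfies E_Q(p_Π − τ/2)₊ ≤ η.*

*Proof.* Let Ψ(Π) = E_Q[(p_Π − τ/2)₊²] and γ = τη/4. Choose Π with Ψ(Π) < inf_𝒫 Ψ + γ², and put φ = (p_Π − τ/2)₊.

Suppose that E_Q φ > η. Then the distribution Q′ = φQ/E_Q φ satisfies Q′ ≤ Q/η, so Π′ = (Q′)^ℓ belongs to 𝒫.

On input F∘A, the sampler's hypothesis lies in H and is consistent with A. By the choice of ℓ,

$$\mathbb E_Q[\varphi\, p_{\Pi'}]\le(\tau/4)\,\mathbb E_Q\varphi .$$

On the other hand, E_Q[φ·p_Π] ≥ (τ/2)·E_Q φ. Therefore E_Q[φ·(p_{Π′} − p_Π)] ≤ −γ.

The inequality (a+b)₊² ≤ a₊² + 2a₊b + b² now gives

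$$\Psi\big((1-\gamma)\Pi+\gamma\Pi'\big)\le\Psi(\Pi)-2\gamma^2+\gamma^2<\inf_{\mathcal P}\Psi,$$

a contradiction. ∎

**Claim 2.** *The generator returns a committee of loss at most ξ/4 with probability at least η^K/2.*

*Proof.* First consider an ideal generator that draws the lists A_i independently from the distribution Π of Claim 1. Its m hypotheses are independent and identically distributed, and each errs on z with probability p_Π(z). By the choice of m, with probability at least 1/2,

$$B(G)\subseteq\{z:\ p_\Pi(z)>\theta+\tau\}.$$

By convexity, E_D(p_Π − θ)₊ ≤ μ. On the event above, Markov's inequality therefore gives D(B(G)) ≤ μ/τ. Likewise, Claim 1 gives Q(B(G)) ≤ 2η/τ.

Since w_{t−1} ≤ λ^{−r} + w⁺_{t−1}, Lemma 1 and (2) bound the loss by

$$\lambda^{-r}\frac{\mu}{\tau}+2\mu'\cdot\frac{2\eta}{\tau}=\frac\xi8+\frac\xi8 .$$

The real generator draws the lists from Q^ℓ and is otherwise identical. Because Q^ℓ ≥ η^ℓ·Π, every event has at least η^{ℓm} = η^K times its ideal probability. ∎

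**Accuracy.** By Claim 2 and Lemma 2, all rounds succeed with probability at least 1−τ. In that case the set Z = {M_T ≥ r} has mass at most μ′, by (2) and the fact that w⁺_T = 1 on Z.

Outside Z, the fraction of the Tm stored hypotheses that err is at most θ + 2τ + r/T = θ + 3τ. So the error probability p′_F of the refined sampler satisfies

$$p'_F(z)\le\theta+4\tau+\Pr[\text{all rounds succeed and }z\in Z].$$

Averaging over z gives E(p′_F − θ − 4τ)₊ ≤ μ′.

**Cost and space.** Write 1/(δp) = Aλ^K, where A = (4T/τ)(32T/τ)^K. In Lemma 2 we then have

$$N\le 3A^2\lambda^{2K},\qquad v\le 3TA\lambda^{K+1}/\mu'.$$

The generator costs at most mC + 2K/μ′, and m, K ≤ T. The total cost is therefore at most

$$15\,T^2A^3\lambda^{4K}(C+1/\mu').$$

Here λ^{4K} = (8TR/τ)^{1/4}, and both T and ln A are (2^d/τ)^{O(1)}. This gives the stated cost.

The output has length ℓ+L. The memory holds Tm lists of this length, one run of the given sampler, and O(1) further slots and bits. ∎

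### C.3 Stacking the Levels

**Lemma 5.** *For all integers J, κ ≥ 1 and all μ₀ ∈ (0,1), there is a (1/(4κ), μ₀)-sampler of cost at most Γ·μ₀^{−1−2^{−J}}, where Γ depends only on d and κ. Its space and output length are (2^d κJ)^{O(1)}.*

*Proof.* Put τ_j = 1/(32κj²), and let P_j be the corresponding number P from Lemma 4. Since P_j grows polynomially in j, there is Γ ≥ 1 with

$$2e^{P_j}\le\Gamma^{2^j/4}\quad\text{for all }j\ge1.$$

Define

$$R_0=\max\{\Gamma,\ \mu_0^{-2^{-J}}\},\qquad R_j=R_0^{2^j},\qquad \mu_j=R_j\,\mu_{j-1}.$$

Then μ_J ≥ R_J·μ₀ ≥ 1. Let J′ ≤ J be the first index with μ_{J′} ≥ 1. Start from the trivial sampler at level J′. For j = J′,…,1, apply Lemma 4 with τ_j to pass from μ_j to μ_{j−1}.

Let C_j be the cost at level j. We show by downward induction that C_j·μ_j ≤ R_j. This holds at level J′, where the cost is 0. For the inductive step,

$$C_{j-1}\mu_{j-1}\le e^{P_j}R_j^{1/4}\Big(\frac{C_j\mu_j}{R_j}+1\Big)\le 2e^{P_j}R_j^{1/4}\le R_j^{1/2}=R_{j-1}.$$

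Thus C₀ ≤ R₀/μ₀, which gives the stated cost. The final threshold is at most 4·Σ_j τ_j < 1/(4κ). Summing the increments in Lemma 4 gives the bounds on length and space. ∎

### C.4 Proof of Theorem 2

Let Λ = d + ln(1/δ). Let q ≥ 4 be an integer depending only on d, to be fixed below, and put μ = 2^{q−1}ε.

If μ ≥ 1, a sample of size O(Λ/ε) fits in the allowed space, and Fact 3 proves the theorem. So assume μ < 1.

**Votes.** Take the sampler of Lemma 5 with κ = 1 and μ₀ = μ/8. The procedure Vote(F) runs it m₀ = O(2^d + log(q/δ)) times on F and returns the majority of the resulting hypotheses.

By Fact 2 with accuracy 1/8, except with probability δ/(4(q+1)), this majority errs only where p_F ≥ 3/8. That set has mass at most 8μ₀ = μ.

> **The final learner**
>
> 1. Let g₀ = Vote(∅). Write E_i for the set of examples on which all of g₀,…,g_i err.
> 2. For i = 1,…,q, put δ_i = δ·2^{i−q}/8 and a_i = Θ(d + ln(1/δ_i)). Read Θ(a_i·2^i/μ) examples. Let F_i consist of the first a_i of them that lie in E_{i−1}, padded with blanks if necessary. Set g_i = Vote(F_i).
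> 3. Let Δ ⊆ X be the set on which g₀,…,g_q are not unanimous. Read n = Θ(Λ/ε) examples, and store those in Δ, up to a limit of ⌈n(q+1)μ⌉. Apply Fact 3 to them, obtaining f.
> 4. Predict with f on Δ and with g₀ elsewhere.

All constants in Θ(·) are absolute and sufficiently large. Except with probability δ/4, every g_i has error at most μ. In particular D(E₀) ≤ μ and D(Δ) ≤ (q+1)μ.

**Error outside Δ.** We show by induction that D(E_i) ≤ μ2^{−i}. If D(E_{i−1}) ≤ μ2^{−i}, there is nothing to prove.

Otherwise, by the Chernoff bound and Fact 1, the following holds except with probability δ_i. The list F_i is full, and every h ∈ H consistent with it errs on at most a quarter of the mass of E_{i−1}. The classifier g_i is a majority of such hypotheses, so by Markov's inequality it errs on at most half of that mass.

Hence D(E_q) ≤ ε/2, with total failure probability Σδ_i ≤ δ/4. Every mistake outside Δ lies in E_q.

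**Error inside Δ.** If D(Δ) ≤ ε/2, there is nothing to prove. Otherwise, except with probability δ/4, at least n·D(Δ)/2 examples are stored. Given their number, they are independent draws from D conditioned on Δ. By Fact 3, except with probability δ/4, the mistakes of f in Δ have mass at most

$$D(\Delta)\cdot O\!\Big(\frac{\Lambda}{nD(\Delta)}\Big)\le\frac\varepsilon2 .$$

Altogether, the error is at most ε with probability at least 1−δ.

**Sample complexity.** Apart from the votes, step 2 reads

$$O\Big(\sum_{j\ge0}\frac{(\Lambda+j)2^{-j}}{\varepsilon}\Big)=O(\Lambda/\varepsilon)$$

examples, and so does step 3. The votes read at most

$$(q+1)\,m_0\,\Gamma\,(8/\mu)^{1+2^{-J}}\le 16(q+1)\,m_0\,\Gamma\,2^{-q}\,\varepsilon^{-1-2^{-J}}$$

examples. Choose q = q(d) so large that 16(q+1)·m₀·Γ·2^{−q} ≤ Λ for every δ ≤ 1/4. This gives the stated bound with an absolute constant.

**Space.** The learner holds the lists F_i, the (q+1)m₀ sampler outputs, one running sampler, and the O(q2^qΛ) examples of step 3. In total this is O_d(J^{O(1)} log(1/δ)). ∎

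### C.5 Proof of Theorem 3

Assume without loss of generality that κ ≥ 2. Take the sampler of Lemma 5 with μ₀ = ε/(4κ), run it O(2^d κ²) times on the empty list, and store the outputs.

Let U be the set of labelled examples on which fewer than a 1/κ fraction of the resulting hypotheses err. By Fact 2 with accuracy 1/(4κ), with probability at least 2/3 the set U contains {z : p_∅(z) < 1/(2κ)}. By Markov's inequality, the latter set has mass at least 1 − 4κμ₀ = 1 − ε.

We finish with the projection argument of [KLMY19]. By a union bound, any κ examples of U are classified correctly by one of the stored hypotheses. By the definition of the coVC dimension, every finite subset of U is then realizable. Since H is closed, it is compact, so some h ∈ H is correct on all of U. The set U is determined by the memory, and the learner outputs such an h. ∎
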